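# Contractive Backward Deconvolution: A Single Loss for Training Diffusion Models with Finite Noisy Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that sees only noisy data has no regression target below the noise level. Existing methods compensate by enforcing consistency constraints or by repeatedly denoising and retraining. We show that one explicit loss suffices: run the model's backward sampler from a noisy sample, and add its squared displacement to the squared Jacobian norm of the denoiser accumulated along the way. The true denoiser minimizes this loss. For any other denoiser, the excess loss bounds the KL divergence between the true and generated noisy distributions, with a sharp, dimension-free constant. The bound holds exactly for finite-step samplers, and minimizing the loss on $n$ fixed noisy samples gives statistical error $\tilde O(1/n)$.

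We also determine what the consistency loss can guarantee. In dimension at least two, its bounded near-minimizers generate precisely the distributions that dominate the data in convex order, so it does not even control the variance. Matching one number, the second moment, restores a KL guarantee.

## 1. Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are trained with a single regression loss, and a small excess loss certifies the generated distribution. That loss needs clean data. When only Gaussian-corrupted samples may be used, for instance to avoid reproducing protected content, it remains available above the corruption level but not below it.

Two remedies are in common use. Daras et al. (2024) require the denoiser to be *consistent* along its own sampling trajectories. Lu et al. (2025) found that this performs poorly, pointed to a gap between its theory and its implementation, and left its effectiveness open. They proposed Stochastic Forward–Backward Deconvolution (SFBD), which alternates between denoising the dataset and retraining on the result. Their guarantee assumes infinitely many noisy samples, exact sampling, and exact training in every round.

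This leaves a basic question. Is there a single loss on the denoiser, computable from noisy samples, that plays the role of score matching below the noise level?

We show that there is. Let $y$ be a sample with noise variance $\tau$. Let $x_t$ be the backward trajectory of a denoiser $D$ started at $y$, and let $\hat x$ be its output. The loss is

$$
\mathcal L(D)=\mathbb E\|\hat x-y\|^2+\int_0^\tau\mathbb E\|\nabla D(x_t,t)\|^2\,dt .
$$

Its excess, divided by $2\tau$, bounds the divergence that SFBD drives to zero (Theorem 2). This requires only a second moment of the data. It holds for the discrete ancestral sampler with any number of steps, and it yields a fast rate on a fixed dataset (Theorem 3).

We also answer the question about consistency. The consistency loss can be arbitrarily small while the model adds arbitrary mean-zero noise to the data, and for bounded denoisers this is the only possible failure (Theorem 1). On consistent models, our loss reduces to a penalty on the second moment, which is therefore the missing constraint (Theorem 4).

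## 2. Related Work

Consistency was introduced by Daras et al. (2023), whose uniqueness theorem concerns exactly consistent denoisers that are gradient fields. Daras et al. (2024, 2025) applied it to noisy data. Networks are in general neither exactly consistent nor gradient fields. Theorems 1 and 4 treat that case.

Iterative methods include expectation–maximization with diffusion priors (Rozet et al., 2024), SFBD, and its continuous version (Lu et al., 2026). Hosseintabar et al. (2025) allow imperfect training, but use fresh samples in each round and an error term evaluated under the unknown clean law. Modi et al. (2026) prove contraction under stability and condition-number assumptions. We know of no guarantee for these methods on a fixed finite dataset.

One can also fit a generator by matching noisy distributions, using an adversary (Bora et al., 2018) or a kernel discrepancy (Vashistha et al., 2026). Our loss needs no second network, kernel or likelihood evaluation.

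Several of our ideas have precedents. A one-step version of the loss is the contractive autoencoder of Rifai et al. (2011), which estimates the score of its input distribution as the penalty vanishes (Alain & Bengio, 2014). A reconstruction term and an encoder Fisher information also occur in the Fisher autoencoder of Elkhalil et al. (2021), together with a term involving a prior. Our main proof combines the identity behind the van Trees inequality (Van Trees, 1968) with the logarithmic Sobolev inequality, a connection developed by Aras et al. (2019). The new step is to recognize the Jacobian term as the Fisher information of a recentred sampling path, for which the true diffusion model attains equality.

Our fast rate adapts a recursion of Jiang & Zhang (2009). Related rates for minimizing Stein's unbiased risk estimate over priors appear in Ghosh et al. (2025).

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$, and $(\nabla D)_{ij}=\partial_jD_i$. The letter $z$ denotes independent standard Gaussian noise, and $\mathcal X=[-1,1]^d$.

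### 3.1. Diffusion Models

Let $x^*\sim p$ be a clean sample in $\mathbb R^d$ with finite second moment. We use the noise variance as time, so the true denoiser is $D^*(x,t)=\mathbb E[x^*\mid x^*+\sqrt t\,z=x]$. A denoiser $D$ and a starting point $y$ define the backward SDE

$$
dx_t=-\frac{D(x_t,t)-x_t}{t}\,dt+d\bar w_t,\qquad x_\tau=y. \tag{1}
$$

We call $D$ *admissible* if:

- it is $C^2$ in $x$ and $C^1$ in $t$;
- on each $\mathbb R^d\times[t,\tau]$ with $t>0$, $\nabla D$ is bounded and $\nabla^2D,\partial_tD$ grow at most linearly;
- $D(x_t,t)$ converges in $L^2$ as $t\downarrow0$.

Then $x_t$ has the same limit (Appendix A). This limit is the output $\hat x=x_0$, and we set $D(x_0,0)=x_0$.

In practice, one chooses $\tau=t_0>\dots>t_K>0$ and runs the ancestral sampler from $x^{(0)}=y$:

$$
x^{(k+1)}=\alpha_kx^{(k)}+(1-\alpha_k)D(x^{(k)},t_k)+\sqrt{(1-\alpha_k)t_{k+1}}\;z_k,\qquad \alpha_k=\frac{t_{k+1}}{t_k}. \tag{2}
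$$

We take its output to be

$$
\hat x=\Pi\Big(\frac{\tau x^{(K)}-t_Ky}{\tau-t_K}\Big), \tag{3}
$$

where $\Pi$ is either the identity or clipping to $\mathcal X$. The correction by $y$ is small when $t_K\ll\tau$, and it makes our bound exact.

### 3.2. Density Deconvolution Problems

We observe copies of $y=x^*+\sqrt\tau z$. Their density is $q=p*h$, where $h=\mathcal N(0,\tau I)$. Samplers start from $y\sim q$, and $\nu_D$ denotes the law of $\hat x$. We abbreviate $D^*_\tau=D^*(y,\tau)$. Tweedie's formula states that $\tau\nabla\log q(y)=D^*_\tau-y$.

Proposition 1 of Lu et al. (2025) bounds the difference of characteristic functions by

$$
|\Phi_p(\omega)-\Phi_\nu(\omega)|\le e^{\tau\|\omega\|^2/2}\sqrt{2D_{\rm KL}(q\,\|\,\nu*h)}. \tag{4}
$$

They then show that idealized SFBD makes this divergence inversely proportional to the number of rounds. We use the same criterion.

### 3.3. Deconvolution through the Consistency Constraints

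The consistency method fits $D$ at the observed noise levels. Its remaining error at level $\tau$ is $\varepsilon_{\rm amb}=\|D(y,\tau)-D^*_\tau\|_2$. Below that level, it minimizes

$$
\mathcal L_{\rm con}(r,t)=\mathbb E\big\|D(x_t,t)-\mathbb E[D(x_r,r)\mid x_t]\big\|^2,\qquad0\le r<t\le\tau .
$$

As in implementations, expectations refer to the model's own trajectory (1). We summarize the losses between neighbouring times by

$$
\varepsilon_{\rm con}=\int_0^\tau\lim_{r\uparrow t}\frac{\mathcal L_{\rm con}(r,t)^{1/2}}{t-r}\,dt .
$$

For admissible $D$ the limit exists, and $\mathcal L_{\rm con}(r,t)\le\varepsilon_{\rm con}^2$ for all $r<t$. (Proofs are in the appendices.)

## 4. Theoretical Limit of the Consistency Constraints

We begin with data on a line in the plane.

**Proposition 1.** *Let $x^*=(\xi,0)$ with $\xi\sim\mathcal N(0,1)$. For $A,\omega>0$, the denoiser*

$$
D\big((a,b),t\big)=\Big(\frac a{1+t},\;Ae^{-\omega^2t/(2+2t)}\sin\frac{\omega a}{1+t}\Big)
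$$

*has $\varepsilon_{\rm con}=0$ and $\varepsilon_{\rm amb}\le Ae^{-\omega^2\tau/(2+2\tau)}$. It generates the law of $(\xi,A\sin\omega\xi)$.*

Take $A=1$, $\omega=10$ and the noise level $\sqrt\tau=0.59$ used by Lu et al. (2025). The consistency loss is zero and $\varepsilon_{\rm amb}^2<10^{-11}$. Yet a coordinate that should vanish has variance about $1/2$. Variances are easy to estimate from noisy samples, so this failure comes from the loss and not from the statistical difficulty of deconvolution.

The next theorem describes all such failures. We say that $\nu$ dominates $p$ in *convex order* if $\int f\,d\nu\ge\int f\,dp$ for every continuous convex $f$. Equivalently, $\nu$ is the law of $x^*+\zeta$ for some $\zeta$ with $\mathbb E[\zeta\mid x^*]=0$ (Strassen, 1965).

**Theorem 1.** *Let $d\ge2$, and let $p,\nu$ be distributions on $\mathcal X$. The following are equivalent.*

1. *$\nu$ dominates $p$ in convex order.*
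2. *There are admissible $\mathcal X$-valued denoisers $D_n$ with $\varepsilon_{\rm amb}=0$, $\varepsilon_{\rm con}\to0$, and $\nu_{D_n}\to\nu$ weakly.*
3. *There are admissible $\mathcal X$-valued denoisers $D_n$ with $\varepsilon_{\rm amb}\to0$, $\mathcal L_{\rm con}(0,t)\to0$ for each $t\in(0,\tau]$, and $\nu_{D_n}\to\nu$ weakly.*

*In statement 2, the denoisers can equal $D^*$ at all noise levels above any prescribed $t_*\in(0,\tau]$.*

For example, a model with almost perfect training losses may round every pixel at random to $\pm1$. The theorem concerns population losses, so more noisy data does not help.

## 5. Contractive Backward Deconvolution

Define the loss of one noisy sample, for samplers (1) and (2) respectively, by

$$
\ell_D(y)=\mathbb E\Big[\|\hat x-y\|^2+\int_0^\tau\|\nabla D(x_t,t)\|^2dt\;\Big|\;y\Big],
$$

$$
\ell_D(y)=\mathbb E\Big[\|\hat x-y\|^2+\sum_{k=0}^{K-1}\frac{t_k-t_{k+1}}{\alpha_k}\|\nabla D(x^{(k)},t_k)\|^2\;\Big|\;y\Big]. \tag{5}
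$$

We call the second term of $\ell_D(y)$ the *Jacobian term*. Contractive Backward Deconvolution (CBD) minimizes $\mathcal L(D)=\mathbb E\,\ell_D(y)$. There is no weight to tune between the two terms.

> **Algorithm 1.** Contractive Backward Deconvolution
>
> **Input:** noisy samples $y^{(1)},\dots,y^{(n)}$ and a grid $t_0>\dots>t_K$.
>
> Repeat:
> 1. Draw a noisy sample and run (2)–(3) with fresh noise.
> 2. Evaluate the bracket in (5), estimating each $\|\nabla D\|^2$ by $\|(\nabla D)z\|^2$ with an independent $z$.
> 3. Differentiate through the trajectory and update $D$.
>
> **Output:** the denoiser $D$.

Put

$$
\mathcal L^*=d\tau+\mathbb E\|x^*-D^*_\tau\|^2,\qquad\mathcal E(D)=\mathcal L(D)-\mathcal L^* .
$$

Let $\mathcal K(D)$ be the KL divergence of the law of $(\hat x,y)$ from that of $(\hat x,\hat x+\sqrt\tau z)$. By the chain rule,

$$
\mathcal K(D)=D_{\rm KL}(q\,\|\,\nu_D*h)+\mathbb E\,D_{\rm KL}\big({\rm Law}(\hat x\mid y)\,\|\,\nu_D(\cdot\mid y)\big),
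$$

where $\nu_D(\cdot\mid y)$ is the posterior under the prior $\nu_D$. Thus $\mathcal K$ measures both deconvolution and posterior sampling.

**Theorem 2.** *Let $p$ have finite second moment. Use either sampler (1) with an admissible $D$, or sampler (2) with any grid and any $D$ that is $C^1$ in $x$. Then*

$$
D_{\rm KL}(q\,\|\,\nu_D*h)\;\le\;\mathcal K(D)\;\le\;\frac{\mathcal L(D)-\mathcal L^*}{2\tau}. \tag{6}
$$

*For sampler (1), $\mathcal L(D^*)=\mathcal L^*$. Every denoiser with loss $\mathcal L^*$ generates $p$ and samples the true posterior.*

The idea of the proof is as follows. After a recentring, the Jacobian term is $\tau^2$ times the Fisher information that the sampling path carries about $y$. The van Trees inequality limits how well a path with little information can reconstruct $y$. The best trade-off is reached exactly when $y$, given the path, has law $\mathcal N(\hat x,\tau I)$. This says that $\hat x$ solves the deconvolution problem.

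**Finitely many steps.** Inequality (6) has no discretization term. The grid affects only how small the loss can be made, and polynomially many steps suffice. In the next two statements, $C$ is a universal constant.

**Proposition 2.** *Let $p$ be supported in $\mathcal X$. Use sampler (2) with clipping and $1/t_k=1/\tau+k\eta$, where $\eta\le1/d$. With $S=K\eta$,*

$$
\mathcal E(D^*)\le\frac dS+C\sqrt{d\eta}\,\big(d\sqrt{1+\tau}+d^2S\big).
$$

*For every $y$, the Jacobian term of $\ell_{D^*}(y)$ is at most $8d+d^2S\sqrt{d\eta}$.*

**Finite noisy datasets.** The loss is an ordinary average over samples, so it can be minimized on a fixed dataset.

**Theorem 3.** *Let $p$ be supported in $\mathcal X$, and use sampler (2) with clipping on any grid. Let $\mathcal F$ be a finite class of $C^1$ denoisers whose Jacobian terms are at most $B$ for every $y$. Let $\hat D$ minimize $\sum_{i=1}^n\ell_D(y^{(i)})$ over $\mathcal F$, where the $y^{(i)}\sim q$ are independent. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

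$$
2\tau\,\mathcal K(\hat D)\le\mathcal E(\hat D)\le3\min_{D\in\mathcal F}\mathcal E(D)+C\Big(B+(1+\tau)d\log^3\frac{4nd}\delta\Big)\frac{\log(4|\mathcal F|/\delta)}n .
$$

For a network stored in finite precision, $\log|\mathcal F|$ is at most its number of bits. By Proposition 2, $B=O(d)$ accommodates $D^*$ on fine grids.

Combined with (4), the theorem gives statistical error $\tilde O(n^{-1/2})$ at each frequency. It does not contradict the logarithmic rate for density estimation discussed by Lu et al. (2025), because the factor in (4) grows with the frequency. Clean data remain useful for fine detail.

To generate new samples, one starts from an ordinary generative model $\hat q$ of the noisy data. By Pinsker's inequality, the resulting law $\hat\nu$ satisfies ${\rm TV}(q,\hat\nu*h)\le{\rm TV}(q,\hat q)+\sqrt{\mathcal E(\hat D)/(4\tau)}$.

**Relationship to the consistency loss.** Theorem 2 also shows what the consistency method lacks. Define the excess second moment

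$$
\Delta=\mathbb E\|\hat x\|^2-\mathbb E\|x^*\|^2=\mathbb E\|\hat x\|^2-\mathbb E\|y\|^2+d\tau ,
$$

which can be estimated without clean data.

**Theorem 4.** *Let $D$ be admissible, with $\varepsilon=\varepsilon_{\rm amb}+\varepsilon_{\rm con}<\infty$. For sampler (1),*

$$
\tau\,\mathcal K(D)\le\Delta+\varepsilon\|\hat x+y\|_2+\tfrac12\varepsilon^2 .
$$

*If $\nabla D$ is symmetric everywhere, as it is when $d=1$, then $\mathcal K(D)\le\varepsilon^2/(2\tau)$.*

So the consistency method becomes stable in any dimension if one either matches the second moment or parameterizes the denoiser as a gradient. The theorem also shows that $d\ge2$ is necessary in Theorem 1.

## 6. Closed-Form Examples

**Sharpness.** Let $p=\delta_0$ and $D\equiv c$ in sampler (1). Then $\mathcal E(D)=\|c\|^2$ and $D_{\rm KL}(q\|\nu_D*h)=\|c\|^2/(2\tau)$. Both inequalities in (6) are equalities.

**Gaussian data in one step.** Let $p=\mathcal N(0,a)$ on the line, $K=1$, and $D(y,\tau)=\beta y$. Without clipping, $\hat x=\beta y+\sqrt v\,z$ with $v=(1/t_1-1/\tau)^{-1}$. The loss is

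$$
(1-\beta)^2(a+\tau)+v+\tau^2\beta^2/v .
$$

It is minimized at $\beta=a/(a+\tau)$ and $v=a\tau/(a+\tau)$, which give the exact posterior.

**Detecting the spurious model.** For the denoiser of Proposition 1, identity (13) below gives $\mathcal E(D)=A^2(1-e^{-2\omega^2})-\varepsilon_{\rm amb}^2$. In the numerical instance of Section 4, the excess CBD loss is about $1$, while the losses of the consistency method are below $10^{-11}$.

## 7. Conclusion

A diffusion model can be trained below the noise level of its data with one explicit loss, whose excess bounds the KL error for finite samplers and finite datasets. The consistency loss determines the data only up to convex order, and one scalar constraint repairs it.

Our results concern objectives and their minimizers. We report no experiments and do not prove that gradient descent finds a minimizer. CBD also requires differentiating through the sampler, and its cost at scale remains to be measured.

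## Impact Statement

CBD uses each sensitive sample only through one noisy copy. The protection this gives depends on the noise level, and our theorems add no privacy guarantee.

## A. The Backward Sampler in Inverse Time

We use the coordinates of stochastic localization (see Montanari, 2023):

$$
s=1/t,\qquad s_0=1/\tau,\qquad u_s=s\,x_{1/s},\qquad m(u,s)=D(u/s,1/s).
$$

Equation (1) becomes

$$
du_s=m(u_s,s)\,ds+dW_s,\qquad u_{s_0}=y/\tau, \tag{7}
$$

where $W$ is a Brownian motion independent of $y$. We write $m_s=m(u_s,s)$ and $J_s=\nabla m(u_s,s)$. Integrating (7) shows that $m_s\to\hat x$ in $L^2$ implies $u_s/s\to\hat x$ in $L^2$. Since $\nabla m=t\nabla D$, the Jacobian term is $\mathbb E[\int_{s_0}^\infty\|J_s\|^2ds\mid y]$.

With $s_k=1/t_k$ and $\eta_k=s_{k+1}-s_k$, sampler (2) is the Euler scheme

$$
u^{(k+1)}=u^{(k)}+\eta_km(u^{(k)},s_k)+\sqrt{\eta_k}\,z_k .
$$

Its output is $\Pi\big((u^{(K)}-u^{(0)})/(s_K-s_0)\big)$, and its Jacobian term is $\mathbb E[\sum_k\eta_k\|\nabla m(u^{(k)},s_k)\|^2\mid y]$.

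For admissible $D$, Itô's formula gives

$$
dm_s=J_s\,dW_s+b(u_s,s)\,ds,\qquad b=\partial_sm+(\nabla m)m+\tfrac12\Delta_um. \tag{8}
$$

We call $b$ the *residual*. The process $b_s=b(u_s,s)$ is continuous in $L^2$ by the growth assumptions. Since $\mathbb E[m_{s'}-m_s\mid u_s]=\mathbb E[\int_s^{s'}b_r\,dr\mid u_s]$, we obtain

$$
\varepsilon_{\rm con}=\int_{s_0}^\infty\|b_s\|_2\,ds,\qquad\mathcal L_{\rm con}(r,t)\le\varepsilon_{\rm con}^2. \tag{9}
$$

For the true denoiser $m^*$, the process has the law of $u_s=sx^*+B_s$, with $B$ a Brownian motion independent of $x^*$. Here $m^*_s=\mathbb E[x^*\mid u_s]$ is a martingale converging to $x^*$, the residual is zero, and $J_s={\rm Cov}(x^*\mid u_s)$. Itô's isometry gives

$$
\mathbb E\Big[\int_{s_0}^\infty\|J_s\|^2ds\;\Big|\;y\Big]=\mathbb E\big[\|x^*-D^*_\tau\|^2\mid y\big]. \tag{10}
$$

## B. Proofs Related to the Consistency Constraints

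**Proof of Proposition 1.** The first coordinate of (1) is autonomous and is the exact backward process for $\xi$. Given that this coordinate equals $a$ at time $t$, the law of $\xi$ is $\mathcal N(\frac a{1+t},\frac t{1+t})$. Hence $D(x_t,t)$ is the conditional expectation of $(\xi,A\sin\omega\xi)$ given the first coordinate.

The starting value and driving noise of the second coordinate are independent of the first. So $D(x_t,t)$ is a martingale for the full backward process, and it converges to $(\xi,A\sin\omega\xi)$. The bound on $\varepsilon_{\rm amb}$ follows from $D^*((a,b),t)=(\frac a{1+t},0)$. ∎

For Theorem 1 we use denoisers that look only at a subspace. In this appendix, $C$ depends only on $d$. Given a law $\mu$ on $\mathcal X$ and an orthogonal projection $P$, set

$$
\pi^{\mu,P}_{u,s}(da)=\frac{e^{\langle Pa,u\rangle-s\|Pa\|^2/2}}{Z(u,s)}\,\mu(da),\qquad m^{\mu,P}(u,s)=\int a\,\pi^{\mu,P}_{u,s}(da),
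$$

where $Z$ normalizes. Note that $m^*=m^{p,I}$. We need three facts.

- **(F1)** The first and second derivatives of $m^{\mu,P}$ are cumulants of bounded variables, so they are bounded by $C$. Likewise, $u\mapsto\pi^{\mu,P}_{u,s}$ is $C$-Lipschitz in total variation.
- **(F2)** The residual of $m=m^{\mu,P}$ vanishes. Indeed, $Z$ and $Zm$ are annihilated by $\partial_s+\frac12\Delta_u$, which gives $\partial_sm+(\nabla m)\nabla\log Z+\frac12\Delta_um=0$. Moreover, $\nabla\log Z=Pm$ and $(\nabla m)P=\nabla m$.
- **(F3)** Suppose $\mu$ has finite support, on which $P$ is injective. Started at $(u,s)$, process (7) with drift $m^{\mu,P}$ has output law $\pi^{\mu,P}_{u,s}$. To see this, note that its projection is the Doob transform of Brownian motion by $Z$. It is therefore a Brownian motion with random drift $Pa$, where $a\sim\pi^{\mu,P}_{u,s}$. Along it, the weights $\pi^{\mu,P}$ concentrate on $a$.

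Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. To *switch* from $m$ to $m'$ at time $S$ means to use $\tilde m=(1-\chi)m+\chi m'$, where $\chi(s)=\chi_0(s-S)$.

Let $\mathcal M$ contain the models obtained from $m^*$ by finitely many switches to denoisers as in (F3), on successive disjoint intervals after time $s_*=1/t_*$. These models are admissible, are $\mathcal X$-valued, and equal $m^*$ up to time $s_*$.

**Lemma 1 (switching).** *Switch from $m\in\mathcal M$ to $m'=m^{\mu,P}$ as in (F3), at a time $S\ge s_*$ after all earlier switches. Along the trajectory of $m$, let*

$$
\gamma=\sup_{S\le s\le S+1}\|m'(u_s,s)-m(u_s,s)\|_2 .
$$

*Then $\varepsilon_{\rm con}$ increases by at most $C\gamma$. The new output law is within $C\gamma$ of $\mathbb E\,\pi^{\mu,P}_{u_{S+1},S+1}$ in total variation.*

*Proof.* Put $e=m'-m$. Both $m$ and $m'$ have zero residual after time $S$. So the residual of $\tilde m$ on $[S,S+1]$ is

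$$
\dot\chi\,e-\chi(1-\chi)(\nabla e)e,
$$

whose norm is at most $C\|e\|$ by (F1). It vanishes after time $S+1$.

Drive the new trajectory $\tilde u$ with the same noise as $u$. Grönwall's inequality gives $\|\tilde u_s-u_s\|_2\le C\gamma$ on $[S,S+1]$, and hence $\|e(\tilde u_s,s)\|_2\le C\gamma$. The first claim follows from (9). The second follows from (F3) and (F1). ∎

Let $\mathcal G_\varepsilon$ be the set of weak limits of output laws along sequences in $\mathcal M$ with $\limsup\varepsilon_{\rm con}\le\varepsilon$. By a diagonal argument, it is weakly closed. A *split* of a finitely supported law moves some of the mass at one atom to two points whose weighted barycentre is that atom.

**Lemma 2 (splitting).** *Let $d\ge2$, and let $\mu\in\mathcal G_\varepsilon$ have finite support. If $\mu'$ results from a split of $\mu$ to two interior points of $\mathcal X$, then $\mu'\in\mathcal G_\varepsilon$.*

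*Proof.* Write $\mu=\sum_iw_i\delta_{a_i}$ and $\mu'=\sum_iw_iQ_i$, where $Q_i$ has mean $a_i$. Choose a unit vector $\theta$ orthogonal to the split. After an arbitrarily small rotation of both $\theta$ and the split about its barycentre, the numbers $\langle\theta,a_i\rangle$ are distinct. Since $\mathcal G_\varepsilon$ is closed, we may assume this.

Let $P=\theta\theta^\top$. All atoms of $Q_i$ project to $Pa_i$, so

$$
\pi^{\mu',P}=\sum_i\pi^{\mu,P}(a_i)\,Q_i,\qquad m^{\mu',P}=m^{\mu,P}.
$$

Take models $m_n\in\mathcal M$ witnessing $\mu\in\mathcal G_\varepsilon$, with outputs $\hat x_n$. Let $a_{I_n}$ be the atom nearest to $\hat x_n$. Then $\|\hat x_n-a_{I_n}\|_2\to0$, and the law of $I_n$ tends to $(w_i)$. Choose $S_n\ge\max(n,s_*)$ after all switches of $m_n$ such that, along its trajectory,

$$
\|m_n(u_s,s)-\hat x_n\|_2+\|u_s/s-\hat x_n\|_2\le1/n\qquad(s\ge S_n).
$$

We have $\pi^{\mu,P}_{u,s}(a_i)\propto w_i\exp(-\frac s2\|P(a_i-u/s)\|^2)$. Hence $\pi^{\mu,P}_{u_s,s}(a_{I_n})\to1$ in probability, uniformly over $s\in[S_n,S_n+1]$. It follows that the quantity $\gamma$ of Lemma 1, computed for $m^{\mu',P}$, tends to zero, and that $\mathbb E\,\pi^{\mu',P}_{u_{S_n+1},S_n+1}\to\mu'$.

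Now move the atoms of $\mu'$ slightly to get a law $\mu'_n$ on whose support $P$ is injective. By dominated convergence at fixed $n$, both limits persist, the second one weakly, if the moves are small enough. Switch to $m^{\mu'_n,P}$ at time $S_n$ and apply Lemma 1. ∎

**Proof of Theorem 1.**

*Statement 1 implies statement 2.* By Strassen's theorem, there is $x'\sim\nu$ with $\mathbb E[x'\mid x^*]=x^*$. Round $x'$ to a finite $1/j$-net of interior points of $\mathcal X$ to get $\xi'_j$. Let $\xi_j$ be the conditional expectation of $\xi_j'$ given the cell of $x^*$ in a finite partition of mesh $1/j$. Then $\mathbb E[\xi'_j\mid\xi_j]=\xi_j$ and $\|\xi_j-x^*\|\le2/j$. Let $\mu_j$ be the law of $\xi_j$, and let $Q_j$ be the kernel from $\xi_j$ to $\xi'_j$. Thus $\mu_j\to p$ and $\mu_jQ_j\to\nu$ weakly.

Switch from $m^*$ to $m^{\mu_j,I}$ at time $s_*$. Since $m^{\mu_j,I}\to m^*$ pointwise and boundedly, the corresponding $\gamma_j$ tends to zero. The output law $\tilde\mu_j$ is supported on the atoms of $\mu_j$. By Lemma 1, it belongs to $\mathcal G_{C\gamma_j}$. Averaging the posterior of $\mu_j$ over its own noisy law returns $\mu_j$. So, with $t=1/(s_*+1)$, Lemma 1 also gives

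$$
{\rm TV}(\tilde\mu_j,\mu_j)\le C\gamma_j+{\rm TV}\big(p*\mathcal N(0,tI),\,\mu_j*\mathcal N(0,tI)\big)\to0 .
$$

Any finitely supported law is reached from its mean by finitely many splits within the convex hull of its support: detach one atom at a time from the barycentre of the rest. Lemma 2 therefore gives $\tilde\mu_jQ_j\in\mathcal G_{C\gamma_j}$. These laws converge to $\nu$, and a diagonal argument gives $\nu\in\mathcal G_0$.

*Statement 2 implies statement 3* by (9).

*Statement 3 implies statement 1.* We use two standard results.

- *Interior estimates* (Ladyzhenskaya et al., 1968, Ch. IV). Suppose $\partial_sg+(\nabla g)\beta+\frac12\Delta_ug=0$ on $\mathbb R^d\times[s,s+2]$, with $\|g\|,\|\beta\|\le\sqrt d$. For $1<r<\infty$, the $W^{2,1}_r$ norm of $g$ on any unit ball times $[s,s+1]$ is bounded in terms of $d$ and $r$.
- *Backward uniqueness* (Escauriaza et al., 2003, Thm 5.1, applied to half-spaces). Let $v\in W^{2,1}_{2,\rm loc}(\mathbb R^d\times[s_0,\infty))$ be bounded and vector-valued. If $\|\partial_sv+\frac12\Delta_uv\|\le C(\|v\|+\|\nabla v\|)$ and $v(\cdot,s_0)=0$, then $v=0$.

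Let $m_n$ correspond to $D_n$, with trajectory $u^n$ and output $\hat x_n$. Choose $S_n\ge s_0+n$ with $\|m_n(u^n_{S_n},S_n)-\hat x_n\|_2\le1/n$. Set

$$
g_n(u,s)=\mathbb E[m_n(u^n_{S_n},S_n)\mid u^n_s=u].
$$

This solves Kolmogorov's equation $\partial_sg_n+(\nabla g_n)m_n+\frac12\Delta_ug_n=0$. Apply the interior estimates with $r>d+2$, together with Sobolev embedding. Along a subsequence, $g_n\to g$ and $\nabla g_n\to\nabla g$ locally uniformly on $\mathbb R^d\times[s_0,\infty)$, with $g$ bounded and in $W^{2,1}_{r,\rm loc}$.

For each $s\ge s_0$,

$$
\|(m_n-g_n)(u^n_s,s)\|_2\le\mathcal L_{\rm con}(0,1/s)^{1/2}+1/n\to0 .
$$

Let $\lambda_s$ be the time-$s$ law of (7) with zero drift. It has a positive density. Girsanov's theorem and Cauchy–Schwarz give $\lambda_s(E)^2\le e^{d(s-s_0)}\mathbb P(u^n_s\in E)$ for Borel sets $E$. So $m_n(\cdot,s)\to g(\cdot,s)$ locally in measure, for every $s$.

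Passing to the limit, $\partial_sg+(\nabla g)g+\frac12\Delta_ug=0$. Since $\varepsilon_{\rm amb}\to0$, we also have $g(\cdot,s_0)=m^*(\cdot,s_0)$. The difference $v=g-m^*$ satisfies

$$
\partial_sv+\tfrac12\Delta_uv=-(\nabla v)g-(\nabla m^*)v ,
$$

so backward uniqueness gives $g=m^*$.

Let $u^*$ be the true process. By Girsanov's theorem, the divergence of the law of $u^*_s$ from that of $u^n_s$ is at most $\frac12\int_{s_0}^s\mathbb E\|(m_n-m^*)(u^*_r,r)\|^2dr$, which tends to zero. Hence $g_n(u^n_s,s)$ converges in law to $m^*_s$. For continuous convex $f$, Jensen's inequality now gives

$$
\mathbb Ef(m^*_s)=\lim_n\mathbb Ef(g_n(u^n_s,s))\le\lim_n\mathbb Ef(m_n(u^n_{S_n},S_n))=\int f\,d\nu .
$$

Letting $s\to\infty$ yields $\int f\,dp\le\int f\,d\nu$. ∎

## C. Proofs Related to the Results of CBD

Since $x^*-D^*_\tau$ is orthogonal to every square-integrable function of $y$,

$$
\mathcal L^*=2d\tau-\mathbb E\|D^*_\tau-y\|^2=\mathbb E\|y\|^2-\mathbb E\|D^*_\tau\|^2. \tag{11}
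$$

**Proof of Theorem 2.** We may assume $\mathcal L(D)<\infty$. We first treat sampler (2).

*Step 1: the recentred path.* Put $v_k=u^{(k)}-u^{(0)}$ and $v=(v_1,\dots,v_K)$. By (3), the output $\hat x$ is a function of $v$ alone. Given $y$, the path $v$ has density

$$
\kappa(v\mid y)=\prod_{k=0}^{K-1}\mathcal N\big(v_{k+1};\;v_k+\eta_km(v_k+y/\tau,s_k),\;\eta_kI\big).
$$

Differentiating at fixed $v$ gives

$$
M:=\tau\nabla_y\log\kappa(v\mid y)=\sum_k\sqrt{\eta_k}\;\nabla m(u^{(k)},s_k)^\top z_k .
$$

The summands are martingale differences. Therefore $\mathbb E[M\mid y]=0$, and $\mathbb E[\|M\|^2\mid y]$ is the Jacobian term.

*Step 2: completing the square.* The conditional density of $y$ given $v$ is $f_v(y)\propto q(y)\kappa(v\mid y)$. It is positive and $C^1$. By Tweedie's formula,

$$
\Sigma:=\tau\nabla\log f_v(y)=D^*_\tau-y+M,\qquad\mathbb E\|\Sigma\|^2=\mathbb E\|D^*_\tau-y\|^2+\mathbb E\|M\|^2 .
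$$

For almost every $v$, both $\Sigma$ and $y$ are square-integrable under $f_v$. The field $(y-\hat x)f_v(y)$ and its divergence are then integrable, so the divergence integrates to zero. This gives $\mathbb E[\langle\Sigma,y-\hat x\rangle\mid v]=-d\tau$.

Set $R=\Sigma+y-\hat x=D^*_\tau+M-\hat x$. Expanding the square and using (11),

$$
\mathbb E\|R\|^2=\mathbb E\|\hat x-y\|^2+\mathbb E\|M\|^2-\mathcal L^*=\mathcal E(D). \tag{12}
$$

*Step 3: from Fisher information to KL.* The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that

$$
D_{\rm KL}\big(f\,\|\,\mathcal N(a,\tau I)\big)\le\frac1{2\tau}\int\|\tau\nabla\log f(y)+y-a\|^2f(y)\,dy .
$$

With $f=f_v$ and $a=\hat x$, the right side is $\mathbb E[\|R\|^2\mid v]/(2\tau)$. Averaging over $v$ bounds the divergence of the law of $(v,y)$ from that of $(v,\hat x+\sqrt\tau z)$ by $\mathcal E(D)/(2\tau)$. Data processing under the map $v\mapsto\hat x$ proves (6).

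*Step 4: continuous time.* Apply the above to Euler schemes for (7) on $[s_0,S]$, driven by $W$ and without clipping. The drift is continuous and Lipschitz in $u$, and $\nabla m$ is bounded and continuous. So, as the mesh vanishes, the output and $M$ converge in $L^2$ to

$$
\frac{u_S-u_{s_0}}{S-s_0}\qquad\text{and}\qquad\int_{s_0}^SJ_s^\top dW_s .
$$

As $S\to\infty$, these converge in $L^2$ to $\hat x$ and to $M=\int_{s_0}^\infty J_s^\top dW_s$. Identity (12) passes to both limits. So does (6), because KL divergence is jointly weakly lower semicontinuous.

Finally, for $D^*$ the pair $(\hat x,y)$ has the law of $(x^*,y)$, and (10) gives $\mathcal L(D^*)=\mathcal L^*$. Conversely, $\mathcal E(D)=0$ forces $\mathcal K(D)=0$. Then $\nu_D=p$ by (4), and the law of $\hat x$ given $y$ is the true posterior. ∎

**Proof of Proposition 2.** Along the true process, $J_s\succeq0$ and ${\rm tr}\,J_s\le d$. Condition on $y$. By Girsanov's theorem and the martingale property, the divergence of the true process from the Euler scheme is at most

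$$
\frac12\sum_k\int_{s_k}^{s_{k+1}}\mathbb E\big[\|m^*_s-m^*_{s_k}\|^2\mid y\big]ds\le\frac\eta2\,\mathbb E\big[\|m^*_{s_K}-m^*_{s_0}\|^2\mid y\big]\le\frac{d\eta}2 .
$$

So their laws on the grid are within $\sqrt{d\eta}/2$ in total variation. At fixed $y$, the two terms inside (5) range over intervals of length at most $d+4\sqrt d\|y\|$ and $d^2S$. Also, $\mathbb E\|y\|\le\sqrt{d(1+\tau)}$. Up to the stated errors, we may therefore evaluate (5) on the true process.

There, $\hat x=\Pi(x^*+(B_{s_K}-B_{s_0})/S)$, and $y-x^*=\tau B_{s_0}$ is independent of $(\hat x,x^*)$. Hence $\mathbb E\|\hat x-y\|^2\le d\tau+d/S$.

Differentiating the equation $b=0$ in $u$ shows that $J_s$ has drift $-J_s^2$. Since ${\rm tr}\,J_s^3\le d\|J_s\|^2$, the process $e^{2ds}\|J_s\|^2$ is a submartingale. Together with (10), this gives

$$
\eta\sum_k\mathbb E\big[\|J_{s_k}\|^2\mid y\big]\le e^{2d\eta}\,\mathbb E\big[\|x^*-D^*_\tau\|^2\mid y\big].
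$$

The last expectation is at most $d$, and $e^{2d\eta}\le1+7d\eta$ for $d\eta\le1$. Both claims follow. ∎

We turn to Theorem 3. Put $\Lambda=\log(4nd/\delta)$ and $L=2+2\sqrt{\tau\Lambda}$. Let $w=y+D^*_\tau$, and let $\bar w$ be $w$ clipped to $[-L,L]^d$. Since $|w_j|\le2+\sqrt\tau|z_j|$, Gaussian tail bounds give

$$
\mathbb P(w_j\ne\bar w_j)\le2e^{-2\Lambda},\qquad\|w_j-\bar w_j\|_2\le2\sqrt\tau e^{-\Lambda}\le\frac{\sqrt\tau}{2n}.
$$

For $D\in\mathcal F$, define the differences of conditional moments

$$
a_{j,k}(y)=\mathbb E[\hat x_j^k\mid y]-\mathbb E[(x^*_j)^k\mid y]\in[-2,2].
$$

Let $\epsilon_j^2=\mathbb ER_j^2+1/n$. By (12), $\sum_j\epsilon_j^2=\mathcal E(D)+d/n$. Since $a_{j,1}=-\mathbb E[R_j\mid y]$, we have $\|a_{j,1}\|_2\le\epsilon_j$. The next lemma gives almost the same control of second moments.

**Lemma 3.** $\|a_{j,2}\|_2\le CL\Lambda\,\epsilon_j$.

*Proof.* Fix $j$. Write $a_k=a_{j,k}$, and write $D^*_j$ for the $j$th coordinate of $D^*_\tau$.

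We have $\int\|\nabla_y\kappa\|\,dv\le\sqrt B/\tau$. By Fubini's theorem, $\mathbb E[\hat x_j^k\mid y]$ is therefore Lipschitz, with $\tau\partial_j\mathbb E[\hat x_j^k\mid y]=\mathbb E[\hat x_j^kM_j\mid y]$ almost everywhere. The true posterior moments obey the same formula with $x^*_j-D^*_j$ in place of $M_j$. Since $M=\hat x-D^*_\tau+R$,

$$
\tau\partial_ja_k=a_{k+1}-D^*_ja_k+\rho_k,\qquad\rho_k=\mathbb E[\hat x_j^kR_j\mid y],\qquad\|\rho_k\|_2\le\epsilon_j .
$$

Insert this into $\int\partial_j(a_ka_{k+1}q)\,dy=0$ and use Tweedie's formula. The result is

$$
\mathbb Ea_{k+1}^2=\mathbb E\big[-a_ka_{k+2}+w_ja_ka_{k+1}-\rho_ka_{k+1}-\rho_{k+1}a_k\big].
$$

Set $\beta_k=\max(\|a_k\|_2,\epsilon_j)$, so that $\beta_1=\epsilon_j$. Then $\|w_ja_k\|_2\le L\beta_k+\sqrt\tau/n\le2L\beta_k$. By Cauchy–Schwarz and $L\ge2$,

$$
\beta_{k+1}^2\le\beta_k\beta_{k+2}+3L\beta_k\beta_{k+1}.
$$

This is also valid when $\beta_{k+1}=\epsilon_j$, because $\epsilon_j^2\le\beta_k\beta_{k+2}$. The ratios $\theta_k=\beta_{k+1}/\beta_k$ thus satisfy $\theta_k\le\theta_{k+1}+3L$.

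Let $N=\lceil\log(2\sqrt n)\rceil$. Then $\theta_1\cdots\theta_N=\beta_{N+1}/\epsilon_j\le2\sqrt n\le e^N$, so $\theta_k\le e$ for some $k\le N$. It follows that $\theta_1\le e+3LN\le CL\Lambda$. ∎

**Proof of Theorem 3.** Let $\ell^*(y)=\mathbb E[\|x^*-y\|^2+\|x^*-D^*_\tau\|^2\mid y]$ and $f_D=\ell_D-\ell^*$. Then $\mathbb Ef_D=\mathcal E(D)$, and $\hat D$ minimizes the empirical mean of $f_D$. Using $\ell_D(y)=\mathbb E[\|\hat x-y\|^2+\|M\|^2\mid y]$, we find

$$
f_D=2\sum_ja_{j,2}-2\sum_jw_ja_{j,1}+\psi,\qquad\psi=\mathbb E\big[\|M\|^2-\|\hat x-D^*_\tau\|^2\mid y\big].
$$

Here $|\psi|\le B+4d$. Also $\psi=\mathbb E[\langle R,M+\hat x-D^*_\tau\rangle\mid y]$, so conditional Cauchy–Schwarz and (12) give $\|\psi\|_2\le(\sqrt B+2\sqrt d)\sqrt{\mathcal E(D)}$.

Define $\bar f_D$ by replacing $w$ with $\bar w$, and put $H=B+(1+\tau)d\Lambda^3$. Lemma 3 and $\sum_j\epsilon_j\le\sqrt{d(\mathcal E(D)+d/n)}$ give

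$$
|\bar f_D|\le CH,\qquad\mathbb E\bar f_D^2\le CH\Big(\mathcal E(D)+\frac dn\Big),\qquad|\mathbb E\bar f_D-\mathcal E(D)|\le\frac{2d\sqrt\tau}n .
$$

Except with probability $2nde^{-2\Lambda}\le\delta/2$, we have $w=\bar w$ at all $n$ samples. This event does not depend on $D$. Apply Bernstein's inequality to each $\bar f_D$, take a union bound, and use the arithmetic–geometric mean inequality. With probability at least $1-\delta$, every $D\in\mathcal F$ satisfies

$$
\Big|\frac1n\sum_if_D(y^{(i)})-\mathcal E(D)\Big|\le\frac12\mathcal E(D)+\frac{CH\log(4|\mathcal F|/\delta)}n .
$$

Comparing $\hat D$ with a minimizer of $\mathcal E$ over $\mathcal F$ gives the bound on $\mathcal E(\hat D)$. The bound on $\mathcal K(\hat D)$ is Theorem 2. ∎

**Proof of Theorem 4.** By (9), $\int_{s_0}^\infty b_s\,ds$ converges in $L^2$. Since $m_s$ also converges, (8) shows that $N=\int_{s_0}^\infty J_s\,dW_s$ exists in $L^2$, and

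$$
\hat x=D^*_\tau+N+e,\qquad e=D(y,\tau)-D^*_\tau+\int_{s_0}^\infty b_s\,ds,\qquad\|e\|_2\le\varepsilon .
$$

The expected Jacobian term is $\mathbb E\|N\|^2$, so (11) gives

$$
\mathcal E(D)=\mathbb E\|\hat x\|^2-2\mathbb E\langle\hat x,y\rangle+\mathbb E\|N\|^2+\mathbb E\|D^*_\tau\|^2 .
$$

Because $\mathbb E[N\mid y]=0$, the last two terms sum to $\mathbb E\|\hat x-e\|^2$. For the same reason,

$$
\mathbb E\langle\hat x-e,y\rangle=\mathbb E\langle D^*_\tau,y\rangle=\mathbb E\|x^*\|^2 .
$$

Substituting both relations yields

$$
\mathcal E(D)=2\Delta-2\mathbb E\langle e,\hat x+y\rangle+\mathbb E\|e\|^2. \tag{13}
$$

The first claim follows from Theorem 2 and Cauchy–Schwarz.

If $\nabla D$ is symmetric, then $N$ equals the variable $M$ from the proof of Theorem 2. Hence $R=-e$, and (12) gives $\mathcal E(D)\le\varepsilon^2$. Theorem 2 completes the proof. ∎
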